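# Conversion of Block RIP into RIP using Block Rotations

Claude

*Autonomous unpublished manuscript*

## Abstract

The block restricted isometry property (Block RIP) is regarded as a weaker requirement than the standard restricted isometry property (RIP). However, Block RIP and Block OMP are unaffected by an orthogonal change of basis inside each block, whereas RIP depends on these bases. In this paper we ask how much of the gap remains when the bases can be chosen. Let a matrix with $N$ columns, in blocks of length $d$, satisfy the Block RIP of order $K$ with constant $\delta$. We prove that, after independent random rotations of the blocks, its standard isometry constant of order $s$ is at most
$$(1+o(1))\Big(1+\frac{4s\ln(N/s)}{Kd}\Big)\delta\qquad (K\to\infty,\ N/s\to\infty).$$
When $\ln(N/s)=o(d)$, neither of the constants 1 and 4 can be improved, even by bases adapted to the matrix. For all parameters we determine the best bound up to an absolute factor. The proof rests on a concentration inequality with optimal exponent, which for $d=1$ sharpens the Krahmer–Ward theorem. As a consequence, the Block RIP condition for Block OMP also lets conventional OMP recover all signals with up to order $K^{3/2}d/\ln N$ nonzero coefficients in the rotated bases, clustered or not.

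## I. Introduction

Compressed sensing deals with the recovery of a sparse vector $\mathbf x\in\mathbb R^N$ from $\mathbf y=\mathbf D\mathbf x$, where $\mathbf D$ is an $L\times N$ matrix. The usual hypothesis on $\mathbf D$ is the RIP [1], which was applied to orthogonal matching pursuit (OMP) in [2]. For signals whose nonzero entries lie in $K$ blocks of length $d$, the corresponding notions are the Block RIP [3] and Block OMP [4]. Wang, Li, Zhang and Wang [5] proved that Block OMP recovers such signals in $K$ steps if the Block RIP of order $K+1$ holds with a constant below $1/(2\sqrt K+1)$. The sharp threshold was later shown to be $1/\sqrt{K+1}$ [6].

The comparison with conventional OMP in [5] rests on the fact that RIP of order $Kd$ implies Block RIP of order $K$, but not conversely. Indeed, the standard constant of order $Kd$ can be $2d-1$ times the block constant of order $K$. Yet the two sides of this comparison have different symmetries. Rotating the columns within each block changes neither the Block RIP nor the blocks selected by Block OMP, but it does change the RIP. It is therefore natural to ask: *how much weaker than RIP is Block RIP, once the bases inside the blocks are well chosen?*

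The main contribution of this paper is a sharp answer. In random bases, Block RIP of order $K$ becomes RIP of order $s$, with a comparable constant, as long as $s\ln(eN/s)=O(Kd)$. At $s=Kd$, the loss $2d-1$ is replaced by $(4+o(1))\ln(N/(Kd))$, and for long blocks no choice of bases does better in the worst case.

To our knowledge this question has not been studied. The closest work is that of Krahmer and Ward [7], to whom the idea of randomizing the columns of a fixed restricted isometry is due. They showed that RIP of order $K$, together with random column signs, gives a Johnson–Lindenstrauss embedding with failure probability $e^{-cK}$; see [8] for an extension to infinite sets. Signs leave all isometry constants unchanged, and our question requires the exponent $Kd$ with its exact coefficient. Block diagonal random matrices are also studied in [9, 10], but there they perform the compression themselves.

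Our proof differs from that of [7]. It joins Maurey's sampling argument, in the form used by Oliveira [11], to Marton's relative entropy method [12] by a martingale decomposition. The final passage from concentration to RIP is the net argument of [13].

Section II reviews the definitions and states the problem. Section III contains the results and their proofs, and Section IV concludes.

*Notation:* Boldface letters stand for vectors and matrices. We write $\sigma$ for the uniform probability measure on the unit sphere $S^{d-1}$, and $(a)_k=a(a+1)\cdots(a+k-1)$.

## II. Review of isometry constants and block rotations

### A. RIP and Block RIP

Let $N=Md$, and split $\mathbf x\in\mathbb R^N$ into consecutive blocks $\mathbf x[1],\dots,\mathbf x[M]\in\mathbb R^d$. The vector is *block $K$-sparse* if at most $K$ blocks are nonzero, and *$s$-sparse* if at most $s$ entries are nonzero. Put $\|\mathbf x\|_{2,1}=\sum_j\|\mathbf x[j]\|_2$. The standard and block isometry constants are
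$$\delta_s(\mathbf D)=\max_{\substack{\|\mathbf x\|_2=1\\ s\text{-sparse}}}\big|\|\mathbf D\mathbf x\|_2^2-1\big|,\qquad \delta^B_K(\mathbf D)=\max_{\substack{\|\mathbf x\|_2=1\\ \text{block }K\text{-sparse}}}\big|\|\mathbf D\mathbf x\|_2^2-1\big|.\tag{1}$$
We allow these constants to exceed 1. Note that $\delta_1^B(\mathbf D)\le\delta_K^B(\mathbf D)$, and that $\delta^B_1(\mathbf D)=0$ if each block of $\mathbf D$ has orthonormal columns. Throughout, $2\le K\le M$ and $1\le s\le N$.

### B. Block rotations

A *block rotation* is a matrix $\mathbf U=\operatorname{diag}(\mathbf U_1,\dots,\mathbf U_M)$ with $\mathbf U_j\in O(d)$. It is called *random* if the $\mathbf U_j$ are independent and Haar distributed. For $d=1$ these are random signs.

Since $\mathbf y=(\mathbf D\mathbf U)(\mathbf U^T\mathbf x)$, a block rotation is only a change of coordinates, and it preserves block supports. Hence $\delta^B_K(\mathbf D\mathbf U)=\delta_K^B(\mathbf D)$. Block OMP selects the index $j$ maximizing $\|(\mathbf D^T\mathbf r)[j]\|_2$, where $\mathbf r$ is the residual of $\mathbf y$ after projection onto the blocks already selected. It therefore makes the same selections for $\mathbf D$ and for $\mathbf D\mathbf U$.

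Our problem is to determine
$$\Gamma=\Gamma(M,d,K,s)\triangleq\sup_{\mathbf D}\ \min_{\mathbf U}\ \frac{\delta_s(\mathbf D\mathbf U)}{\delta_K^B(\mathbf D)},\tag{2}$$
where $\mathbf D$ ranges over all matrices with $N$ columns and $0<\delta_K^B(\mathbf D)<1$.

### C. Relative entropy and nets

Let $H(\nu\|\nu_0)$ denote relative entropy. We use three standard facts.

- For bounded $f$, we have $H(\nu\|\nu_0)\ge\mathbb E_\nu f-\ln\mathbb E_{\nu_0}e^f$.
- If $\nu$ is $\nu_0$ conditioned on an event $\Omega$, then $H(\nu\|\nu_0)=-\ln\nu_0(\Omega)$.
- (Chain rule.) If $(\boldsymbol\theta_1,\dots,\boldsymbol\theta_n)$ has law $\mu$, and $\mu_j$ is the conditional law of $\boldsymbol\theta_j$ given its predecessors, then $H(\mu\|\sigma^{\otimes n})=\sum_j\mathbb E\,H(\mu_j\|\sigma)$.

For $0<\varepsilon\le1/2$, the unit sphere of $\mathbb R^k$ has an $\varepsilon$-net with at most $(3/\varepsilon)^k$ points. Let $\mathbf B$ be symmetric, and let $\mathbf v$ be a unit eigenvector for an eigenvalue of largest modulus. If $\mathbf x$ is a unit vector with $\|\mathbf x-\mathbf v\|_2\le\varepsilon$, its component orthogonal to $\mathbf v$ has norm at most $\varepsilon$, so
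$$|\mathbf x^T\mathbf B\mathbf x|\ge(1-2\varepsilon^2)\|\mathbf B\|_{2\to2}.\tag{3}$$

## III. Analysis of RIP using Block RIP

We first prove three lemmas, which give a concentration inequality (Corollary 1). A fourth lemma is needed for the lower bounds. Theorem 1 then converts Block RIP into RIP, and Theorem 2 shows that the conversion is optimal. Finally we return to OMP and to the case $d=1$.

Define
$$\tau=\frac{(K-1)^2}{K},\qquad \varphi(h)=\min\Big\{\frac{2h}{d},\ 1-e^{-2h/(d-1)}\Big\}\quad(h\ge0),\tag{4}$$
where the second entry of the minimum is read as 1 if $d=1$. We have $\tau\ge\max\{K-2,K/4\}$. The function $\varphi$ is concave and nondecreasing, with $\varphi(0)=0$. In particular, $n\varphi(p/n)$ is nondecreasing in $n$ and is at most $2p/d$.

For $\mathbf w=\mathbf 0$, the next lemma is a block form of the transfer principle in [11]. We need the further fact that one block of arbitrary size can be added at almost no cost.

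**Lemma 1:** Let $Q$ be a quadratic form on $\mathbb R^N$. Suppose that $Q(\mathbf v)\ge0$ for all block $K$-sparse $\mathbf v$, and that $Q(\mathbf v)\le q\|\mathbf v\|_2^2$ for all block 1-sparse $\mathbf v$. Then for every block 1-sparse $\mathbf w$ and every $\mathbf u\in\mathbb R^N$,
$$Q(\mathbf w+\mathbf u)\ge-\frac q\tau\|\mathbf u\|_{2,1}^2.\tag{5}$$

***Proof:*** We may assume that $\ell=\|\mathbf u\|_{2,1}>0$. Choose an index $j$ with probability $\|\mathbf u[j]\|_2/\ell$. Let $\mathbf z$ equal $\ell\,\mathbf u[j]/\|\mathbf u[j]\|_2$ on block $j$ and zero elsewhere. Then $\mathbb E\mathbf z=\mathbf u$ and $Q(\mathbf z)\le q\ell^2$. The average $\bar{\mathbf z}_k$ of $k$ independent copies of $\mathbf z$ is block $k$-sparse, and
$$\mathbb E\,Q(\bar{\mathbf z}_k)\le Q(\mathbf u)+\frac{q\ell^2-Q(\mathbf u)}{k}.$$
For $k=K$ the left side is nonnegative, so $Q(\mathbf u)\ge-q\ell^2/(K-1)$. The vector $\mathbf w+\bar{\mathbf z}_{K-1}$ is also block $K$-sparse. Hence
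$$0\le\mathbb E\,Q(\mathbf w+\bar{\mathbf z}_{K-1})\le Q(\mathbf w+\mathbf u)+\frac{q\ell^2-Q(\mathbf u)}{K-1}\le Q(\mathbf w+\mathbf u)+\frac{Kq\ell^2}{(K-1)^2}.\quad\blacksquare$$

**Lemma 2:** If a probability measure $\nu$ on $S^{d-1}$ has mean $\mathbf m$ and $h=H(\nu\|\sigma)<\infty$, then $\|\mathbf m\|_2^2\le\varphi(h)$.

***Proof:*** Under $\sigma$, a coordinate $\theta_1$ of $\boldsymbol\theta$ is symmetric, and
$$\mathbb E_\sigma\theta_1^{2k}=\frac{(1/2)_k}{(d/2)_k}\le\frac{(2k-1)!!}{d^k}.$$
Thus $f(\boldsymbol\theta)=d\langle\mathbf m,\boldsymbol\theta\rangle$ satisfies $\ln\mathbb E_\sigma e^f\le d\|\mathbf m\|_2^2/2$, while $\mathbb E_\nu f=d\|\mathbf m\|_2^2$. This gives $h\ge d\|\mathbf m\|_2^2/2$. Since $\|\mathbf m\|_2\le1$, the case $d=1$ is complete.

For $d\ge2$, the measure $\nu$ is not a point mass, so $\|\mathbf m\|_2<1$. Take $f(\boldsymbol\theta)=-(d-1)\ln(1-\langle\mathbf m,\boldsymbol\theta\rangle)$. By the binomial series,
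$$\mathbb E_\sigma e^f=\sum_{k\ge0}\frac{(d-1)_{2k}}{(2k)!}\frac{(1/2)_k}{(d/2)_k}\|\mathbf m\|_2^{2k}=\sum_{k\ge0}\frac{(\frac{d-1}2)_k}{k!}\|\mathbf m\|_2^{2k}=(1-\|\mathbf m\|_2^2)^{-\frac{d-1}2}.$$
By Jensen's inequality, $\mathbb E_\nu f\ge-(d-1)\ln(1-\|\mathbf m\|_2^2)$. Therefore $h\ge-\frac{d-1}2\ln(1-\|\mathbf m\|_2^2)$. $\blacksquare$

The next lemma is the central step. It shows that $Q$ can have a large negative mean only if the joint law of the block directions is far from uniform.

**Lemma 3:** Let $Q$ be as in Lemma 1. Let $(\boldsymbol\theta_1,\dots,\boldsymbol\theta_n)$ have a law $\mu$ on $(S^{d-1})^n$ with $H(\mu\|\sigma^{\otimes n})\le p$. Let $\mathbf z$ have the blocks $a_1\boldsymbol\theta_1,\dots,a_n\boldsymbol\theta_n$ in $n$ fixed positions and zeros elsewhere, where the $a_j$ are constants with $\sum_ja_j^2=1$. Then
$$\mathbb E\,Q(\mathbf z)\ge-\frac q\tau\,n\,\varphi(p/n).\tag{6}$$

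***Proof:*** Label the positions $1,\dots,n$. Let $\mathbb E_i$ denote conditional expectation given $\boldsymbol\theta_1,\dots,\boldsymbol\theta_i$, with $\mathbb E_0=\mathbb E$ and $\mathbb E_{-1}=0$. For $0\le i\le n$, put
$$\mathbf v^i=\mathbb E_i\mathbf z-\mathbb E_{i-1}\mathbf z,\qquad\boldsymbol\xi_{ij}=\mathbb E_i\boldsymbol\theta_j-\mathbb E_{i-1}\boldsymbol\theta_j.$$
Then $\mathbf z=\sum_i\mathbf v^i$. Cross terms of martingale differences have mean zero in any bilinear form, so $\mathbb E\,Q(\mathbf z)=\sum_i\mathbb E\,Q(\mathbf v^i)$.

We have $\mathbf v^i[j]=a_j\boldsymbol\xi_{ij}$, which vanishes for $j<i$. Apply Lemma 1, taking for $\mathbf w$ the $i$th block of $\mathbf v^i$ (zero if $i=0$) and for $\mathbf u$ the blocks with $j>i$. By the Cauchy–Schwarz inequality,
$$Q(\mathbf v^i)\ge-\frac q\tau\Big(\sum_{j>i}|a_j|\,\|\boldsymbol\xi_{ij}\|_2\Big)^2\ge-\frac q\tau\sum_{j>i}\|\boldsymbol\xi_{ij}\|_2^2.$$
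For fixed $j$, orthogonality of martingale differences gives $\sum_{i=0}^{j-1}\mathbb E\|\boldsymbol\xi_{ij}\|_2^2=\mathbb E\|\mathbb E_{j-1}\boldsymbol\theta_j\|_2^2$. Summing over $i$ and using Lemma 2, we obtain
$$\mathbb E\,Q(\mathbf z)\ge-\frac q\tau\sum_{j=1}^n\mathbb E\|\mathbb E_{j-1}\boldsymbol\theta_j\|_2^2\ge-\frac q\tau\sum_{j=1}^n\mathbb E\,\varphi\big(H(\mu_j\|\sigma)\big).$$
By Jensen's inequality and the chain rule, the last sum is at most $n\varphi(p/n)$. $\blacksquare$

**Corollary 1:** Let $\delta=\delta_K^B(\mathbf D)$ and $\delta'=\delta_1^B(\mathbf D)$. Let $\mathbf U$ be a random block rotation, and let $\mathbf x$ be a fixed block $n$-sparse unit vector. Then for every $p>0$,
$$\mathbb P\Big\{\big|\|\mathbf D\mathbf U\mathbf x\|_2^2-1\big|>\delta+\frac{\delta+\delta'}{\tau}\,n\varphi(p/n)\Big\}\le2e^{-p}.\tag{7}$$
In particular, for every unit vector $\mathbf x$ and every $t>0$,
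$$\mathbb P\Big\{\big|\|\mathbf D\mathbf U\mathbf x\|_2^2-1\big|>(1+t)\delta\Big\}\le2e^{-t\tau d/4}.\tag{8}$$

***Proof:*** By monotonicity in $n$, we may assume that $\mathbf x$ has exactly $n$ nonzero blocks. The corresponding blocks of $\mathbf z=\mathbf U\mathbf x$ have fixed norms and independent uniform directions. Both forms
$$Q_\pm(\mathbf v)=\delta\|\mathbf v\|_2^2\pm\big(\|\mathbf D\mathbf v\|_2^2-\|\mathbf v\|_2^2\big)$$
satisfy the hypotheses of Lemma 1 with $q=\delta+\delta'$. The event in (7) is the union of the two events $\Omega_\pm=\{Q_\pm(\mathbf z)<-qn\varphi(p/n)/\tau\}$.

Suppose that one of them had probability at least $e^{-p}$. The law of the directions conditioned on that event would have relative entropy at most $p$, and it would violate (6). This proves (7). For (8), take $p=t\tau d/4$ and use $\delta'\le\delta$ and $n\varphi(p/n)\le2p/d$. $\blacksquare$

The lower bounds must hold for all bases. They come from the fact that any large family of vectors has many members in a common cap.

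**Lemma 4:** Let $\mathbf b_1,\dots,\mathbf b_n\in\mathbb R^r$, let $\lambda\ge2$, and let $k$ be a positive integer with $\pi\lambda k\le n$. Define $\rho\ge0$ by
$$\rho^2=(1-\lambda^{-2})\big(1-(\pi\lambda k/n)^{2/r}\big).\tag{9}$$
Then some unit vector $\mathbf v$ satisfies $\langle\mathbf b_l,\mathbf v\rangle\ge\rho\|\mathbf b_l\|_2$ for at least $k$ indices $l$.

***Proof:*** Let $\mathbf v$ be uniform on $S^{r-1}$. By averaging, it suffices to show that $\mathbb P\{v_1\ge\rho\}\ge k/n$. For $r=1$ this probability is $1/2$.

For $r\ge2$, write $(v_1,v_2)=Y(\cos\psi,\sin\psi)$ with $Y\ge0$. The angle $\psi$ is uniform on $[-\pi,\pi]$ and independent of $Y$. For $0\le y<1$, we have $\mathbb P\{Y^2\ge y\}=(1-y)^{(r-2)/2}\ge(1-y)^{r/2}$. Take $y=1-(\pi\lambda k/n)^{2/r}$. The event $\{|\psi|\le1/\lambda,\ Y^2\ge y\}$ then has probability at least $k/n$. It implies $v_1\ge\rho$, because $\cos^2(1/\lambda)\ge1-\lambda^{-2}$. $\blacksquare$

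We can now prove the main results.

**Theorem 1:** Let $\delta=\delta_K^B(\mathbf D)$, $\delta'=\delta_1^B(\mathbf D)$ and $0<\varepsilon\le1/2$. With probability at least $1-e^{-s}$, a random block rotation satisfies
$$\delta_s(\mathbf D\mathbf U)\le\frac1{1-2\varepsilon^2}\Big[\delta+(\delta+\delta')\frac s\tau\,\varphi\Big(\ln\frac{45N}{\varepsilon s}\Big)\Big]\le\frac{\delta}{1-2\varepsilon^2}\Big[1+\frac{4s}{\tau d}\ln\frac{45N}{\varepsilon s}\Big].\tag{10}$$

***Proof:*** For each set of $s$ coordinates, fix an $\varepsilon$-net of the unit vectors supported on that set. Together these nets have at most $(3eN/(\varepsilon s))^s$ points, and each point is block $s$-sparse. Apply (7) to all of them, with $n=s$ and $p=s\ln(45N/(\varepsilon s))$. The total failure probability is at most $2(3e/45)^s\le e^{-s}$. Outside the failure event, (10) follows by applying (3) to each $s\times s$ principal submatrix of $\mathbf U^T\mathbf D^T\mathbf D\mathbf U-\mathbf I$. $\blacksquare$

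**Theorem 2:** Put $\kappa_0=s\min\{1,\ln(eN/s)/d\}$ and $\kappa=s\big(1-(s/N)^{2/d}\big)$.

(a) For all values of the parameters,
$$\frac15\Big(1+\frac{\kappa_0}K\Big)\le\Gamma\le144\Big(1+\frac{\kappa_0}K\Big).$$

(b) If $K\to\infty$ and $N/s\to\infty$, with $d$ arbitrary, then
$$(1-o(1))\max\Big\{1,\frac{2\kappa}K-1\Big\}\le\Gamma\le(1+o(1))\Big(\frac{2\kappa}K+1\Big).$$

(c) If in addition $\ln(N/s)=o(d)$, then
$$\Gamma=(1+o(1))\Big(1+\frac{4s\ln(N/s)}{Kd}\Big).$$

***Proof:*** *Upper bounds.* For (a), take $\varepsilon=1/2$ in the first bound of (10). Then use $\tau\ge K/4$ and $s\varphi(\ln(90N/s))\le9\kappa_0$.

For (b), fix $\varepsilon$. We have $\tau\sim K$ and $\ln(45N/(\varepsilon s))\sim\ln(N/s)$. By concavity,
$$s\,\varphi\Big(\ln\frac{45N}{\varepsilon s}\Big)\le(1+o(1))\,s\,\varphi\Big(\ln\frac Ns\Big)\le(1+o(1))\,\kappa.$$
It suffices to check the last step along subsequences. If $d$ is bounded, then $\kappa\sim s$ and $\varphi\le1$. If $d\to\infty$, we use $1-(s/N)^{2/(d-1)}\le\frac d{d-1}\big(1-(s/N)^{2/d}\big)$. Letting $\varepsilon\to0$ gives the upper bound in (b). The one in (c) follows from $\kappa\le2s\ln(N/s)/d$.

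*A family of matrices.* The matrix $\sqrt{1+\delta}\,\mathbf I$ shows that $\Gamma\ge1$. For $1\le r\le d$, let $\mathbf P:\mathbb R^d\to\mathbb R^r$ keep the first $r$ coordinates. Define a symmetric matrix $\mathbf E$ by
$$\mathbf x^T\mathbf E\mathbf x=\|\mathbf x\|_2^2-2\sum_j\|\mathbf P\mathbf x[j]\|_2^2+\frac2K\Big\|\sum_j\mathbf P\mathbf x[j]\Big\|_2^2.\tag{11}$$
This form is always at least $-\|\mathbf x\|_2^2$. For block $K$-sparse $\mathbf x$ it is at most $\|\mathbf x\|_2^2$, with equality if $\mathbf x$ has $K$ equal nonzero blocks. So for any $0<\delta<1$, the matrix $\mathbf D=(\mathbf I+\delta\mathbf E)^{1/2}$ has $\delta_K^B(\mathbf D)=\delta$.

Fix an arbitrary block rotation $\mathbf U$. Let $\mathbf b_1,\dots,\mathbf b_N\in\mathbb R^r$ be the columns of $[\mathbf P\mathbf U_1,\dots,\mathbf P\mathbf U_M]$. Let $\mathbf W$ be block diagonal with blocks $\mathbf U_j^T\mathbf P^T\mathbf P\mathbf U_j$. It is an orthogonal projection of rank $Mr$, with diagonal entries $\|\mathbf b_l\|_2^2$. For every $s$-sparse unit vector $\mathbf c$, inserting $\mathbf x=\mathbf U\mathbf c$ in (11) gives
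$$\frac{\delta_s(\mathbf D\mathbf U)}\delta\ge1-2\,\mathbf c^T\mathbf W\mathbf c+\frac2K\Big\|\sum_lc_l\mathbf b_l\Big\|_2^2.\tag{12}$$

*Lower bounds in (a) and (b).* Take $r=d$, so that $\mathbf W=\mathbf I$ and the $\mathbf b_l$ are unit vectors. If $\pi\lambda s\le N$, apply Lemma 4 with $n=N$ and $k=s$, and put $c_l=s^{-1/2}$ on $s$ of the indices obtained. Since $\mathbf U$ was arbitrary, (12) yields
$$\Gamma+1\ge\frac{2s}K(1-\lambda^{-2})\big(1-(\pi\lambda s/N)^{2/d}\big).\tag{13}$$
We use the inequality $1-e^{-\gamma z}\ge\gamma(1-e^{-z})$ for $0\le\gamma\le1$ and $z\ge0$. For fixed $\lambda$ and $N/s\to\infty$, it shows that the right side of (13) is at least $(1-\lambda^{-2}-o(1))\,2\kappa/K$. Letting $\lambda\to\infty$ and recalling that $\Gamma\ge1$, we obtain (b).

For (a), suppose first that $s\le N/20$. Then $\ln(N/(2\pi s))\ge\frac14\ln(eN/s)$, and (13) with $\lambda=2$ gives
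$$\Gamma+1\ge\tfrac32(1-e^{-1/2})\,\frac{\kappa_0}K\ge\frac{\kappa_0}{2K}.$$
If $s>N/20$, then $\kappa_0\le4s/d$. Any unit vector $\mathbf v$ satisfies $\sum_l\langle\mathbf b_l,\mathbf v\rangle^2=M$, so the $s$ largest terms sum to at least $s/d$. Taking $c_l$ proportional to $\langle\mathbf b_l,\mathbf v\rangle$ on these indices gives $\Gamma+1\ge2s/(Kd)\ge\kappa_0/(2K)$. In both cases $\kappa_0/K\le4\Gamma$, and (a) follows.

*Lower bound in (c).* Here $d\to\infty$, and we must also make the term $\mathbf c^T\mathbf W\mathbf c$ small. Fix an integer $\lambda\ge5$. Take $r=\lfloor d/\lambda^2\rfloor$ and $\alpha=r/d\le\lambda^{-2}$. The numbers $\|\mathbf b_l\|_2^2$ lie in $[0,1]$ and have average $\alpha$. Hence at least $\alpha N/\lambda$ of them are at least $(1-1/\lambda)\alpha$.

Apply Lemma 4 to $\lceil\alpha N/\lambda\rceil$ of these vectors, with $k=\lambda s$. We obtain a unit vector $\mathbf v$ and a set $T'$ of $\lambda s$ of their indices on which $\langle\mathbf b_l,\mathbf v\rangle\ge\rho\|\mathbf b_l\|_2$. The number $\rho$ does not depend on $\mathbf U$. Since $\ln(N/s)\to\infty$ and $\ln(N/s)=o(r)$, formula (9) gives
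$$t\triangleq\frac{2\alpha s\rho^2}K=(1-\lambda^{-2}+o(1))\,\frac{4s\ln(N/s)}{Kd}.$$

Let $\bar b$ be the average of $\|\mathbf b_l\|_2$ over $T'$, and put $z=\bar b^2/\alpha\ge1-1/\lambda$. Choose a uniformly random $s$-element subset $T\subset T'$, and let $\mathbf c=s^{-1/2}\mathbf 1_T$. By Jensen's inequality,
$$\frac2K\,\mathbb E\Big\|\sum_lc_l\mathbf b_l\Big\|_2^2\ge\frac2K\Big(\mathbb E\sum_lc_l\langle\mathbf b_l,\mathbf v\rangle\Big)^2\ge\frac{2s\rho^2\bar b^2}K=tz.$$
An index of $T'$ lies in $T$ with probability $1/\lambda$, and two distinct indices both lie in $T$ with a probability $\pi_2\le\lambda^{-2}$. Therefore
$$\mathbb E\,\mathbf c^T\mathbf W\mathbf c=\frac1s\Big[\pi_2\,\mathbf 1_{T'}^T\mathbf W\mathbf 1_{T'}+\Big(\frac1\lambda-\pi_2\Big)\sum_{l\in T'}\|\mathbf b_l\|_2^2\Big]\le\frac1\lambda+\bar b.$$
Moreover, $2\bar b=2\sqrt{\alpha z}\le(1+z)/\lambda$. Averaging (12) over $T$ now gives
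$$\frac{\delta_s(\mathbf D\mathbf U)}\delta\ge1-\frac3\lambda+\Big(t-\frac1\lambda\Big)z.$$
If $t\ge1/\lambda$, the right side is at least $(1-4/\lambda)(1+t)$, for every $\mathbf U$. If $t<1/\lambda$, then $(1-4/\lambda)(1+t)\le1\le\Gamma$. Thus $\Gamma\ge(1-4/\lambda)(1+t)$ in both cases. Letting $\lambda\to\infty$ completes the proof. $\blacksquare$

Consider $s=Kd$, the order at which RIP and Block RIP are compared in [3, 5], and let $M\ge Kd$. In (12), take $r=d$ and $\mathbf U=\mathbf I$, and let $\mathbf c$ be constant on the first coordinates of $s$ blocks. This gives $\delta_{Kd}(\mathbf D)\ge(2d-1)\,\delta_K^B(\mathbf D)$ in the original bases. By Theorem 2, the worst ratio in the best bases has order $\min\{d,\ln(eM/K)\}$. In the regime of part (c), it equals $(4+o(1))\ln(M/K)$.

The exponent in (8) is also optimal. Take $r=1$ in (11), and let all blocks of $\mathbf x$ have norm $M^{-1/2}$. As $M\to\infty$, the variable $(\|\mathbf D\mathbf U\mathbf x\|_2^2-1)/\delta$ converges in law to $1-2/d+2g^2/(Kd)$, where $g$ is standard normal. This limit exceeds $1+t$ with probability
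$$\mathbb P\{g^2>K(1+td/2)\}=e^{-(1+o(1))\,tKd/4}\qquad(td\to\infty),$$
which matches (8) as $K\to\infty$.

We now return to OMP. Zhang [14] proved that if $\delta_{31s}(\mathbf A)<1/3$, then conventional OMP recovers every $s$-sparse $\mathbf c$ from $\mathbf A\mathbf c$ within $30s$ steps. The Block RIP hypothesis below is the sharp condition of [6], so it covers the condition of [5].

**Corollary 2:** Suppose that $144\le K<M$ and $\delta^B_{K+1}(\mathbf D)<1/\sqrt{K+1}$. Let $s\le N/31$ satisfy
$$s\ln(3N/s)\le K^{3/2}d/3000.\tag{14}$$
Then, with probability at least $1-e^{-31s}$ over a random block rotation, conventional OMP recovers every $s$-sparse $\mathbf c$ from $\mathbf D\mathbf U\mathbf c$ within $30s$ steps.

***Proof:*** Apply Theorem 1 with block order $K+1$, sparsity $31s$ and $\varepsilon=1/2$. Here $\tau=K^2/(K+1)\ge K/2$, so
$$\delta_{31s}(\mathbf D\mathbf U)<\frac2{\sqrt K}\Big(1+\frac{248\,s\ln(3N/s)}{Kd}\Big)\le\frac16+\frac{496}{3000}<\frac13.\quad\blacksquare$$

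If $K\le M/31$ and $K$ exceeds a constant multiple of $\ln^2(3M/K)$, then $s=Kd$ is allowed. The condition for Block OMP then guarantees that conventional OMP, run with $\mathbf D\mathbf U$, recovers all block $K$-sparse signals from the same measurements. It also recovers every other signal with $Kd$ nonzero coefficients in the new bases. Block OMP keeps its advantage in the number of steps.

The rotation cannot be omitted. Let $n=\lfloor(K+1)^{3/2}\rfloor+1\le M$, and let $\mathbf w$ equal $n^{-1/2}$ on the first coordinates of $n$ blocks and zero elsewhere. Then $\mathbf D=\mathbf I-\mathbf w\mathbf w^T$ has $\delta^B_{K+1}(\mathbf D)=(K+1)/n<1/\sqrt{K+1}$. Yet it annihilates the $n$-sparse vector $\mathbf w$, however large $d$ is.

When $d=1$, Corollary 1 concerns an ordinary RIP matrix with random column signs. For a fixed vector, the theorem of [7] gives distortion $4\delta$ with failure probability $\eta$ if $K\ge40\ln(4/\eta)$. By (8), the same conclusion holds if $K\ge2+\frac43\ln(2/\eta)$. More generally, the distortion is at most $(1+t)\delta$ if $K\ge2+(4/t)\ln(2/\eta)$.

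## IV. Conclusion

We have determined how much weaker Block RIP is than RIP when the bases inside the blocks are free. For all parameters, the worst ratio between the standard constant of order $s$ and the block constant of order $K$ has order $1+(s/K)\min\{1,\ln(eN/s)/d\}$. When $K$ and $N/s$ tend to infinity and $\ln(N/s)=o(d)$, it is asymptotic to $1+4s\ln(N/s)/(Kd)$. Random bases, chosen without knowledge of the matrix, attain these bounds. We have not found the exact constant in every regime: for instance, when $\ln(N/s)$ is comparable to $d$ and $s$ to $K$, the bounds in Theorem 2(b) leave an additive gap of up to 2.

## References

[1] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[2] M. A. Davenport and M. B. Wakin, "Analysis of orthogonal matching pursuit using the restricted isometry property," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

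[3] Y. C. Eldar and M. Mishali, "Robust recovery of signals from a structured union of subspaces," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[4] Y. C. Eldar, P. Kuppinger and H. Bölcskei, "Block-sparse signals: Uncertainty relations and efficient recovery," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[5] J. Wang, G. Li, H. Zhang and X. Wang, "Analysis of Block OMP using Block RIP," arXiv:1104.1071.

[6] J. Wen, Z. Zhou, Z. Liu, M.-J. Lai and X. Tang, "Sharp sufficient conditions for stable recovery of block sparse signals by block orthogonal matching pursuit," arXiv:1605.02894.

[7] F. Krahmer and R. Ward, "New and improved Johnson–Lindenstrauss embeddings via the restricted isometry property," *SIAM J. Math. Anal.*, vol. 43, 2011.

[8] S. Oymak, B. Recht and M. Soltanolkotabi, "Isometric sketching of any set via the restricted isometry property," arXiv:1506.03521.

[9] A. Eftekhari, H. L. Yap, C. J. Rozell and M. B. Wakin, "The restricted isometry property for random block diagonal matrices," arXiv:1210.3395.

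[10] N. Koep, A. Behboodi and R. Mathar, "The restricted isometry property of block diagonal matrices for group-sparse signal recovery," arXiv:1901.06214.

[11] R. I. Oliveira, "The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties," arXiv:1312.2903.

[12] K. Marton, "Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration," *Ann. Probab.*, vol. 24, 1996.

[13] R. Baraniuk, M. Davenport, R. DeVore and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constr. Approx.*, vol. 28, 2008.

[14] T. Zhang, "Sparse recovery with orthogonal matching pursuit under RIP," *IEEE Trans. Inf. Theory*, vol. 57, 2011.
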